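# The Optimal Dependence on $k$ of Approximation Schemes for Clustering, under Gap-ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Fernandez de la Vega, Karpinski, Kenyon and Rabani gave polynomial time approximation schemes (PTASs) for three problems with a fixed number $k$ of clusters: metric $k$-Clustering (minimum sum of intra-cluster distances), $\ell_2^2$ $k$-Clustering, and $\ell_2^2$ $k$-Median (that is, $k$-means). Assuming the randomized Gap Exponential Time Hypothesis, we determine the best possible dependence on $k$ for all three. For every sufficiently small fixed $\epsilon>0$, the cost of a $(1+\epsilon)$-approximation, apart from a factor polynomial in the input size, is $2^{\Theta(k\log^2k)}$ for the metric problem and $2^{\Theta(k\log k)}$ for the two $\ell_2^2$ problems. On $n$ points, a randomized PTAS therefore exists up to $k=O(\log n/(\log\log n)^2)$ in the first case, up to $k=O(\log n/\log\log n)$ in the other two, and no further. At fixed $\epsilon$, the previous lower bounds were $2^{\Omega(k)}$.

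## 1 Introduction

**Problem statement and motivation.** A set $V$ of $n$ points with a distance function $\delta$ is to be split into $k$ clusters. In $k$-Clustering, a cluster costs the sum of its pairwise distances. In $\ell_2^2$ instances, $V\subset\mathbb R^d$ and $\delta(x,y)=\|x-y\|_2^2$. In $\ell_2^2$ $k$-Median, a cluster costs the sum of the distances $\delta$ from its points to its center of mass.

Fernandez de la Vega et al. [9] gave PTASs for these problems, and named the restriction to fixed $k$ as a limit of their results. Some restriction is needed, since the problems are APX-hard for unbounded $k$. We ask how large $k$ can be. The usual reductions produce clusters of constant size, and they leave room for running time $2^{O(k)}n^{O(1)}$, which would be polynomial up to $k=\log n$.

**Our results.** Assume randomized Gap-ETH (Hypothesis 1). We prove that there are constants $\epsilon_0,c>0$ such that no randomized algorithm achieves ratio $1+\epsilon_0$

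- for metric $k$-Clustering in time $2^{ck\log^2k}n^{O(1)}$, even if all distances are 1 or 2 (Theorem 10);
- for $\ell_2^2$ $k$-Clustering or $\ell_2^2$ $k$-Median in time $2^{ck\log k}(nd)^{O(1)}$, even if $V\subseteq\{0,1\}^d$ (Theorem 16).

For every fixed $\epsilon$, both exponents are attained up to a constant factor (Theorem 18). This gives the thresholds stated in the abstract (Corollary 19). It also shows that, under the hypothesis, the metric problem is strictly harder than the two others. The constant $\epsilon_0$ is very small, and we do not optimize the dependence on $\epsilon$.

**Related work.** For metric $k$-Clustering, the scheme of [9] takes time $n^{3k}\exp((1/\epsilon)^{k^2})$, up to lower order factors. Karthik, Lee, Rabani, Schwiegelshohn and Zhou [14] achieve $n^{1+o(1)}2^{2^{O(k\log(k/\epsilon))}}$, and observe that Gap-ETH excludes $2^{o(k/\epsilon)}$. Czumaj and Sohler [6] achieve ratio $4+\epsilon$ in time $(k/\epsilon)^{O(k)}n^{1+o(1)}$. By Theorem 10, that running time cannot be kept as the ratio tends to 1. For $\ell_2^2$ $k$-Clustering, the scheme of [13] has an exponent roughly quadratic in $k$.

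For $k$-means, Feldman, Monemizadeh and Sohler [8] achieve $2^{\tilde O(k/\epsilon)}$. The reduction of [3] gives a lower bound of $2^{\Omega(k)}$ under Gap-ETH. Karthik and Minzer [16], building on [5], exclude $2^{(k/\epsilon)^{1-\beta}}$ for all $\beta>0$ under Almost ETH, when $k$ is somewhat larger than $1/\epsilon$. These bounds do not exclude $2^{O(k)}$ at fixed $\epsilon$. Manurangsi's bound of $n^{\Omega(k)}$ [19] is for centers taken from a given list in a general metric, where no such scheme exists.

**Notations.** As in [9], $\delta(x,Y)=\sum_{y\in Y}\delta(x,y)$ and $\delta(Y)=\sum_{x\in Y}\delta(x,Y)$. A cluster $C$ costs $\delta(C)/2$ in $k$-Clustering and $\delta(C)/(2|C|)$ in $\ell_2^2$ $k$-Median. Inputs are rational, points may be repeated, and $k\ge2$. Polynomial factors include the bit length of the input. Logarithms are binary, and we omit immaterial roundings.

The *density* $\mathrm{dens}(W)$ of a vertex set $W$ in a loopless graph is the fraction of the pairs in $W\times W$ that are adjacent.

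**Comments.** To make each cluster carry $s$ bits of a satisfying assignment, we need a graph with so many near-cliques of size $s$ that a random constant fraction of its vertices still contains some, but with none that is noticeably larger. In a general metric any graph can be used, and we reach $s=\Theta(\log^2n)$. In $\ell_2^2$, inner products must separate edges from non-edges by a constant margin, and we reach $s=\Theta(\log n)$. These two constructions (Lemma 9 and Proposition 15) are the core of the paper.

Several ingredients are borrowed. Random grouping of the sets of a covering instance also appears in [5, 16]. Lemma 7 is a container argument in the style of [17]. Algebraic geometry codes with many light words come from [2], and were used for geometric hardness in [15]. Section 4 also uses the random column multipliers of alternant codes [18], random hashing of Fourier coefficients [11], and a rank-one structure reminiscent of the short code [4]. The algorithms of Section 6 serve to show tightness. They combine a simple sampling step with ideas from [1, 9, 12].

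## 2 From Covering to Dense Clusters

**Hypothesis 1 (randomized Gap-ETH [7, 20]).** There are constants $c_0,\beta_0,\Delta>0$ with the following property. Consider 3-CNF formulas with $\nu$ variables, each occurring in at least one and at most $\Delta$ clauses. No bounded-error randomized algorithm of running time $O(2^{c_0\nu})$ distinguishes satisfiable formulas (YES) from those in which every assignment violates a $\beta_0$ fraction of the clauses (NO).

The bound on occurrences follows from the usual formulation, with $O(\nu)$ clauses, by expander replacement [21].

**Lemma 2.** There are constants $r\ge4$ and $0<\gamma\le1/10$ such that a formula can be turned in polynomial time into an integer $h=\Theta(\nu)$ and a family $\mathcal S$ of at most $7h$ subsets of a set $V$ of $n=rh$ elements, with the following properties. Every set has $r$ elements, and every element lies in at most 7 sets. In the YES case, $h$ of the sets partition $V$. In the NO case, any $(1+\gamma)h$ sets miss at least $\gamma n$ elements.

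*Proof:* Create elements $(C,x,0)$ and $(C,x,1)$ for every occurrence of a variable $x$ in a clause $C$. Variable $x$ owns the two sets $\{(C,x,a):C\ni x\}$, for $a=0,1$. Clause $C$ owns the set $\{(C,x,1-\alpha(x)):x\in C\}$ for each satisfying assignment $\alpha$ of its variables. Let $h$ be the number of owners and $r=\max(\Delta,3)+1$. Give each owner new elements, common to all its sets, that bring their size to $r$. A satisfying assignment selects a partition.

Suppose that $(1+\gamma)h$ sets miss fewer than $\gamma rh$ elements. Then fewer than $\gamma rh$ owners have no selected set, and so at most $2\gamma rh$ have several. Read an assignment off the variables that have exactly one. A clause $C$ is satisfied if it and its variables have exactly one selected set each and all elements $(C,x,a)$ are covered. So $O(\gamma r\Delta h)$ clauses are violated. There are at least $h/4$ clauses, so for small $\gamma$ this is not a NO instance. □

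Given $s=o(h)$, we may assume that $s$ divides $h$: add fewer than $s$ disjoint sets of new elements, and halve $\gamma$ once and for all.

**Definition 3.** For $0<\theta\le\gamma$ put
$$\rho=\frac{\theta\gamma}{4r^2},\qquad \eta=\frac{\rho}{20},\qquad p=\frac{\eta}{16}.$$
A *$\theta$-gadget of order $s$ and capacity $q\ge1$* is a pair of graphs $\Gamma^-\subseteq\Gamma$ on a set $P$ of $N$ vertices such that:

- **(G1)** With probability at least $1/2$, a uniformly random set of $pN$ vertices contains $q$ disjoint sets, each of size between $(1-\eta)s$ and $s$ and of $\Gamma^-$-density at least $1-\eta$.
- **(G2)** Every set of $\Gamma$-density at least $1-\theta$ has at most $(1+\gamma)s$ vertices.

**Fact 4.** A set $W$ of density at least $1-\xi>0$ contains an edge whose ends have at least $(1-2\xi)|W|$ common neighbors in $W$.

Indeed, by Cauchy–Schwarz, the sum of the degrees of the two ends, averaged over the edges in $W$, is at least $2(1-\xi)|W|$.

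### 2.1 The Reduction

Take a gadget with $N\le n^{1/100}$, with $\theta$ bounded below by a positive constant, and with $s\to\infty$ as $n\to\infty$. Put $k=h/s$. Two elements are *siblings* if they lie in a common set. Each element has at most $7r$ siblings, itself included.

1. Add empty sets to $\mathcal S$ until $|\mathcal S|=JN$ for an integer $J$, with $7h\le JN\le8h$.
2. In each of $R=\lceil100N/(qs)\rceil$ independent rounds, create $J$ new copies of $P$, called *blocks*. Place $\mathcal S$ on their vertices by a uniformly random bijection.
3. Consider $t\le3$ elements, no two of them siblings, and the sets containing them. Count as *coincidences*, in each round, the number of these sets minus the number of blocks they occupy. If there are at least $t$ coincidences in total, *mark* the $t$ elements. Do this for all such tuples.
4. Two unmarked non-siblings *meet* in a block if each belongs to a set placed there. Join them in a graph $G$ on $V$ if these two sets sit at $\Gamma$-adjacent vertices. Define $G^-$ from $\Gamma^-$ in the same way.

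**Lemma 5.** With probability $1-o(1)$, only $o(n)$ elements are marked. An unmarked element has at most one set in each block. Two unmarked non-siblings meet in at most one block. If three unmarked elements meet pairwise, they do so in the same block.

*Proof:* For a fixed tuple, reveal the at most $21R$ relevant positions one by one. Each creates a coincidence with conditional probability $O(N/n)$. So the tuple is marked in step 3 with probability $O((RN/n)^t)$. The expected number of marked elements is $O((RN)^3)=O(N^6)=o(n)$. The other statements hold because a violation would give one, two or three coincidences, respectively. □

**Proposition 6.** Let $n$ be large.

1. In the YES case, with probability at least $0.98$, $V$ has a partition into $k$ clusters of size $n/k$ whose average $G^-$-density is at least $1-4\eta$.
2. In the NO case, every partition into at most $k$ clusters has $\sum_C|C|\,\mathrm{dens}_G(C)\le(1-\rho)n$.

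*Proof:* For the first part, fix an exact cover $\mathcal S^*$. We collect disjoint *groups* of its sets, round by round. A set of $\mathcal S^*$ is *free* if it is in no group yet. We stop once there are $k$ groups or fewer than $\eta h$ free sets.

Before we stop, the free sets form at least a $2p$ fraction of $\mathcal S$, and they are independent of the next bijection. In a given block they occupy at least $pN$ vertices with probability $1-o(1)$, and the occupied set is uniform given its size. By (G1), the block supplies $q$ new groups with probability at least $1/3$. So a round supplies at least $qJ/3$ groups in expectation. It never supplies more than $qJ\le k$, so at most $2k$ groups are collected in all. The expected number of rounds used is thus at most $6k/(qJ)\le N/(qs)$, and we stop within $R$ rounds with probability at least $0.99$.

Keep at most $k$ groups. They contain at least $(1-\eta)h$ sets. Extend them to a partition of $\mathcal S^*$ into $k$ classes of $s$ sets, and let each cluster be the union of a class. Among the ordered pairs inside clusters:

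- a fraction at most $2\eta$ involve a set outside the groups;
- a fraction at most $\eta$ come from a pair of sets in one group that is not adjacent in $\Gamma^-$;
- a fraction $o(1)$ are siblings or involve a marked element.

All other pairs are edges of $G^-$.

For the second part, let $\xi=\theta/(2r^2)$, and let $C$ have density at least $1-\xi$. By Fact 4, some edge $ee'$ has a set $C'\subseteq C$ of at least $(1-2\xi)|C|$ common neighbors. By Lemma 5, every element of $C'$ has exactly one set in the block where $e$ and $e'$ meet. Let $W\subseteq P$ consist of the positions of these sets.

The map $C'\to W$ has fibers of size at most $r$. It sends edges of $G$ to edges of $\Gamma$, because two elements meet only once. So the number of non-adjacent pairs in $W\times W$ is at most $\xi|C|^2\le2\xi r^2|W|^2=\theta|W|^2$. By (G2), $C'$ is covered by $(1+\gamma)s$ sets.

Hence $(1+\gamma)h$ sets cover all but $2\xi n$ of the elements in clusters of density at least $1-\xi$. The remaining clusters contain at least $(\gamma-2\xi)n\ge\gamma n/2$ elements. Therefore $\sum_C|C|(1-\mathrm{dens}_G(C))\ge\xi\gamma n/2=\rho n$. □

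## 3 A Lower Bound for Metric Instances

For $x=(a,b)$ and $y=(a',b')$ in $\mathbb F_2^m\times\mathbb F_2^m$, let $\chi(x,y)=(-1)^{a\cdot b'+a'\cdot b}$. Take $N_0=m^22^m$ vertices with independent uniform labels in $\mathbb F_2^{2m}$. Join two distinct vertices in a graph $\Gamma_0$ when their labels have $\chi=1$.

**Lemma 7.** There is a constant $A$ such that, with probability $1-o(1)$, every set of density at least $0.9$ in $\Gamma_0$ has at most $Am^2$ vertices.

*Proof:* Let $W$ be such a set, viewed as a multiset of labels, and let $f(y)=E_{x\in W}\,\chi(x,y)$. The mean of $f$ on $W$ is at least $0.8$, so $f\ge0.6$ on half of $W$. By Hoeffding's inequality there are $t=O(m)$ labels $x_1,\dots,x_t$ such that $\tilde f(y)=\frac1t\sum_i\chi(x_i,y)$ is within $0.1$ of $f(y)$ for all $y\in\mathbb F_2^{2m}$. Put
$$Y=\{y:\tilde f(y)\ge0.5\},\qquad Y^*=\{x:E_{y\in Y}\,\chi(x,y)\ge0.2\}.$$
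Then $Y$ contains half of $W$. Since $f\ge0.4$ on $Y$, we have $E_{x\in W}E_{y\in Y}\,\chi(x,y)\ge0.4$, so $Y^*$ contains a quarter of $W$. Parseval's identity gives $|Y||Y^*|\le25\cdot4^m$. One of the two sets therefore has at most $5\cdot2^m$ elements.

As $x_1,\dots,x_t$ range over $\mathbb F_2^{2m}$, only $2^{O(m^2)}$ sets $Y,Y^*$ arise. A fixed set of size at most $5\cdot2^m$ receives at most $5m^2$ labels in expectation. By the Chernoff bound and a union bound, all these sets receive $O(m^2)$ labels with probability $1-o(1)$. □

**Lemma 8.** Fix $0<\pi\le1$. With probability $1-o(1)$, a given set of $\pi N_0$ vertices contains a clique of size $s=\lfloor m^2/(8\log(2/\pi))\rfloor$.

*Proof:* For a symmetric $m\times m$ matrix $X$, we have $\chi=1$ on all pairs from the subspace $\{(a,Xa):a\in\mathbb F_2^m\}$. There are at least $2^{m^2/2}$ symmetric matrices, and at most $2^{m^2/4}$ matrices of rank at most $m/8$. Choosing greedily, we get $2^{m^2/4}$ such subspaces whose pairwise intersections have size at most $2^{7m/8}$.

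Let $Z$ count the pairs $(U,T)$, where $U$ is a chosen subspace and $T$ is a set of $s$ of the given vertices with all labels in $U$. For two pairs, the joint probability is $|U\cap U'|^{|T\cap T'|}$ times the product of the two probabilities. For uniformly random $T,T'$ and $z\ge1$,
$$E\,z^{|T\cap T'|}\le\sum_i\binom si\Big(\frac{sz}{\pi N_0}\Big)^i=\Big(1+\frac{sz}{\pi N_0}\Big)^s.$$
For $z\le2^{7m/8}$ this is $1+o(1)$. For $z=2^m$ it is at most $(2/\pi)^s\le2^{m^2/8}$, and only a $2^{-m^2/4}$ fraction of the pairs have $U=U'$. Hence $EZ^2=(1+o(1))(EZ)^2$. □

These two bounds differ by a constant factor, whereas a gadget needs the factor $1+\gamma$. The bound of Lemma 8 decays so slowly with $\pi$ that a pigeonhole argument closes the gap.

**Lemma 9.** For every large $m$ there is a $\theta$-gadget with $\Gamma^-=\Gamma$, capacity 1, order $\Theta(m^2)$ and at most $m^22^m$ vertices. Here $\theta$ belongs to a finite set that does not depend on $m$.

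*Proof:* Let $\theta_0=\gamma$. Let $\eta_i,p_i$ be the parameters associated with $\theta_i$ in Definition 3, and let $\theta_{i+1}=\eta_i/2$. For $\pi=p_0\cdots p_{I-1}$ we have $\log(2/\pi)=O(I^2)$. So we can fix a constant $I$ with $A(1+\gamma)^{-I}<1/(9\log(2/\pi))$. Let $s^*$ be the clique size in Lemma 8.

Let $P_0$ be the vertex set of $\Gamma_0$, and let $P_{i+1}$ be a uniformly random subset of $P_i$ of size $p_i|P_i|$. Let $\omega_i$ be the largest size of a subset of $P_i$ of density at least $1-\theta_i$. By Lemmas 7 and 8, with probability $1-o(1)$,
$$\omega_0\le Am^2\quad\text{and}\quad\omega_i\ge s^*\ \text{ for all }i\le I.\tag{1}$$

We claim that for some labeling with $\omega_0\le Am^2$, some $i<I$ and some value of $P_i$, we have $\omega_i\ge s^*$ and
$$\Pr[\omega_{i+1}\ge\omega_i/(1+\gamma)\mid P_i]\ge1/2.$$
Otherwise, for each such labeling, with probability at least $2^{-I}$ every $i<I$ has $\omega_i<s^*$ or $\omega_{i+1}<\omega_i/(1+\gamma)$. By the choice of $I$, this event is incompatible with (1), a contradiction.

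The graph induced on this $P_i$ is a $\theta_i$-gadget of order $s=\lceil\omega_i/(1+\gamma)\rceil$. Property (G2) is the definition of $\omega_i$. For (G1), a set of at least $s$ vertices with density at least $1-\theta_{i+1}$ has, by averaging, an $s$-subset of density at least $(1-\theta_{i+1})(1-1/s)\ge1-\eta_i$. □

**Theorem 10.** Under Hypothesis 1, there are $\epsilon_0,c>0$ such that no randomized algorithm approximates metric $k$-Clustering within $1+\epsilon_0$ in time $2^{ck\log^2k}n^{O(1)}$. This holds even if all distances between distinct points are 1 or 2.

*Proof:* Take the largest $m$ with $m^22^m\le n^{1/100}$. Find a gadget as in Lemma 9 by exhaustive search, in time $2^{O(N_0^2)}=2^{o(n)}$, and run the reduction. Let distinct points be at distance 1 if they are adjacent in $G$, and 2 otherwise. This is a metric, and $\delta(C)=|C|^2(2-\mathrm{dens}(C))-2|C|$.

In the YES case, with probability at least $0.98$, some partition has $\sum_C\delta(C)\le(1+\rho/5)n^2/k$. In the NO case we use Cauchy–Schwarz and the inequality $\sqrt{1+y}\ge1+0.4y$ on $[0,1]$. Every partition has
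$$\sum_C\delta(C)\ge\frac1k\Big(\sum_C|C|\sqrt{2-\mathrm{dens}(C)}\Big)^2-2n\ge(1+0.8\rho-o(1))\frac{n^2}k.$$
Since $\rho$ is bounded below, a $(1+\epsilon_0)$-approximation separates the two cases for some constant $\epsilon_0$. Finally $k=\Theta(n/\log^2n)$, so $k\log^2k=\Theta(\nu)$. For small $c$, a constant number of repetitions would refute Hypothesis 1. □

## 4 A Gadget for the Square of Euclidean Distance

Put $\theta=\gamma/4$, and take $\eta,p$ from Definition 3. The gadget will be a linear code, in which two words are adjacent if their difference is short in a suitable norm.

We use constants $w=1/10$ and $\tau=1/1000$. We then choose, in this order:

1. an integer $\ell$ with $(1-\tau/1.4)^\ell\le\eta$;
2. a number $0<\zeta\le\tau$ with $(1+\zeta/0.7)^\ell\le1+\eta$ and $(1-\zeta/1.4)^\ell\ge1-\eta$;
3. a sufficiently large power $Q$ of 4.

The length $L$ then tends to infinity. The letter $\mu$ stands for any quantity that can be made arbitrarily small by taking $Q$, and then $L$, large. We write $H$ for binary entropy, $*$ for the coordinatewise product, and $\mathrm{Tr}$ for the trace from $\mathbb F_Q$ to $\mathbb F_2$.

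**Fact 11 ([10, 22]).** Let $g$ be a positive power of $\sqrt Q$ and $L=(\sqrt Q-1)g$. There are linear codes $\mathcal L_a\subseteq\mathbb F_Q^L$, for $0\le a<L$, such that:

1. $\mathcal L_a*\mathcal L_b\subseteq\mathcal L_{a+b}$ if $a+b<L$, and $\dim\mathcal L_a\le a+1$;
2. a nonzero word of $\mathcal L_a$ has at most $a$ zeros;
3. the projection of $\mathcal L_a$ on any set of at most $a-2g$ coordinates is onto.

These are the one-point codes on the Garcia–Stichtenoth curve of genus at most $g$ with at least $L+1$ rational points. The three properties are standard consequences of the Riemann–Roch theorem.

Let $s=2^j$ be the largest power of two not exceeding $L/Q$. Given $t_1,\dots,t_j\in\mathcal L_{3g}$, put $t^z=\sum_iz_it_i$ for $z\in\mathbb F_2^j$. For each coordinate $\alpha$, define an $\mathbb F_2$-linear map $A_\alpha:\mathbb F_Q\to\mathbb F_2^j$ by
$$z\cdot A_\alpha(\lambda)=\mathrm{Tr}(\lambda t^z_\alpha)\quad\text{for all }z.$$
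For $x\in\mathbb F_Q^L$, let
$$F(x)=\{A_\alpha(\lambda):\ \alpha\le L,\ \lambda\in\mathbb F_Q,\ \mathrm{Tr}(\lambda x_\alpha)=1\},\qquad\beta(x)=|F(x)|/s.$$
Clearly $F(x+y)\subseteq F(x)\cup F(y)$. If $b\in\{0,1\}^L$, then $F(t^z*b)$ lies in $\Pi_z=\{u:z\cdot u=1\}$, so $\beta(t^z*b)\le1/2$. Call $x$ *narrow* if $\beta(x)\le2/3$. The next lemma says that every narrow word is close to some $t^z*b$.

**Lemma 12.** The $t_i$ can be chosen so that $t^z\ne0$ for all $z\ne0$, and so that the following holds. For every $F\subseteq\mathbb F_2^j$ with $|F|\le2s/3$, there are a vector $z=z(F)$ and at most $Q^{-1/4}L$ *exceptional* coordinates such that:

1. if $F(x)\subseteq F$, then $x_\alpha\in\{0,t^z_\alpha\}$ for every non-exceptional $\alpha$;
2. if $z\ne0$, then $|\Pi_z\setminus F|\le\zeta s$.

*Proof:* Choose the $t_i$ independently and uniformly. Each $A_\alpha$ is then a uniformly random linear map, and any $g$ of these maps are independent.

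Fix $F$, and let $f$ be the indicator of its complement, with Fourier coefficients $\hat f(z)=E_u f(u)(-1)^{z\cdot u}$. Then $\hat f(0)\ge1/3$ and $|\Pi_z\setminus F|=s(\hat f(0)-\hat f(z))/2$. At most one $z\ne0$ has $|\Pi_z\setminus F|\le\zeta s$, since two would give $|F|\ge(3/4-2\zeta)s$. Let $z(F)$ be this vector if it exists, and 0 otherwise.

Call $z$ *heavy* if $|\hat f(z)|\ge Q^{-1/6}$. At most $Q^{1/3}$ vectors are heavy, and 0 is one of them. Let $f'$ be $f$ with its heavy coefficients removed. Then $|f'|\le2Q^{1/6}$ and $\sum_z\hat f'(z)^4\le Q^{-1/3}$.

Fix $\alpha$ and write $A=A_\alpha$. Index the characters $\lambda\mapsto(-1)^{\mathrm{Tr}(\lambda\xi)}$ of $\mathbb F_Q$ by $\xi\in\mathbb F_Q$. Composition with $A$ turns the character $z$ into the character $t^z_\alpha$. With probability at least $1-Q^{-1/3}$, the values $t^z_\alpha$ for heavy $z$ are distinct. Moreover,
$$\sum_\xi\widehat{f'\circ A}(\xi)^4=E_{\lambda_1,\lambda_2,\lambda_3}\,f'(A\lambda_1)f'(A\lambda_2)f'(A\lambda_3)f'(A(\lambda_1+\lambda_2+\lambda_3)).$$
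For linearly independent $\lambda_1,\lambda_2,\lambda_3$, the expectation of the product over $A$ is $\sum_z\hat f'(z)^4$. Dependent triples have probability at most $7/Q$. So the left side has expectation at most $113\,Q^{-1/3}$.

Call $\alpha$ exceptional if two heavy vectors collide, or if some coefficient of $f'\circ A$ exceeds $\zeta$ in absolute value. By Markov's inequality, this has probability at most $Q^{-1/4}/4$ for large $Q$.

Suppose that $\alpha$ is not exceptional, $F(x)\subseteq F$ and $x_\alpha=\xi\ne0$. Then $f\circ A$ vanishes wherever $\mathrm{Tr}(\lambda\xi)=1$. Hence
$$\widehat{f\circ A}(\xi)=\widehat{f\circ A}(0)\ge\hat f(0)-\zeta>\zeta.$$
It follows that $\xi=t^z_\alpha$ for a heavy $z\ne0$ with $\hat f(z)\ge\hat f(0)-2\zeta$. This $z$ is $z(F)$.

Finally, split the coordinates into $\sqrt Q-1$ parts of size $g$. By the Chernoff bound, a part has more than $Q^{-1/4}g$ exceptional coordinates with probability $\exp(-\Omega(Q^{-3/4}L))$. This allows a union bound over the parts and the $2^s\le2^{L/Q}$ sets $F$. The probability that $t^z=0$ for some $z\ne0$ is at most $sQ^{-g}$. □

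Fix such $t_i$. By Lemma 12, the number of narrow words with a given support is at most
$$2^s\,Q^{Q^{-1/4}L}\le2^{\mu L}.\tag{2}$$
Let $a=\lfloor H(w)L/\log Q\rfloor$. Thus $a\le\mu L$ and $Q^g\le2^{\mu L}$. For $v\in\mathbb F_Q^L$, define
$$P=\{x\in\mathbb F_Q^L:v\perp x*\mathcal L_a\},\qquad B=\{b\in\{0,1\}^L:v\perp b*\mathcal L_{a+3g}\}.$$
The set $P$ is a linear code, and $t^z*b\in P$ for all $z$ and all $b\in B$. Write $S(x)$ for the support of $x$, and $\mathrm{wt}(x)=|S(x)|/L$.

**Lemma 13.** The vector $v$ can be chosen so that:

1. every nonzero narrow $x\in P$ has $\mathrm{wt}(x)>w-\zeta$;
2. if $x,y\in P$ are nonzero and narrow, and $x,y,x+y$ all have weight at most $w+2\tau$, then $|S(x)\triangle S(y)|\le2a$;
3. $B$ contains a family $\mathcal B$ of at least $2^{\zeta L}$ words of weight $w+\zeta$, at pairwise Hamming distance more than $2(a+3g)$.

*Proof:* Choose $v$ uniformly. If $|S(x)|\ge a-2g$, then $x*\mathcal L_a$ has dimension at least $a-2g$, so
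$$\Pr[x\in P]\le2^{-(H(w)-\mu)L}.$$
If $|S(x)\triangle S(y)|>2a$, then $x*\mathcal L_a$ and $y*\mathcal L_a$ intersect trivially by Fact 11(2). The events $x\in P$ and $y\in P$ are then independent. The same holds for $B$, with $a+3g$ in place of $a$. We also use that $H'\ge3$ on $[w-\tau,w+\tau]$.

By (2), the expected number of narrow $x\in P$ with $a-2g\le|S(x)|\le(w-\zeta)L$ is at most $2^{(H(w-\zeta)-H(w)+\mu)L}\le2^{-2\zeta L}$. If $v$ has no zero coordinate, Fact 11(3) excludes all smaller nonempty supports.

In part 2, $|S(x)\cup S(y)|\le\frac32(w+2\tau)L=0.153L$. The number of possible pairs of supports is at most $2^{(H(0.153)+0.153\log3)L}\le2^{0.86L}$, while $2H(w)>0.93$. So the expected number of violating pairs with both supports of size at least $a-2g$ is at most $2^{-L/20}$.

For part 3, greedily fix $2^{(H(w+\zeta)-\mu)L}$ binary words with the stated weight and distances. Each lies in $B$ with probability at least $Q^{-(a+3g+1)}\ge2^{-(H(w)+\mu)L}$, and these events are pairwise independent. The expected number of these words in $B$ is at least $2^{2\zeta L}$. By Chebyshev's inequality, part 3 fails with probability at most $4\cdot2^{-2\zeta L}$.

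The vector $v$ has no zero coordinate with probability $(1-1/Q)^L\ge2^{-\zeta L}$. This exceeds the sum of the three failure probabilities. □

Fix such a $v$, and put $D(x)=\beta(x)+\mathrm{wt}(x)$. A nonzero narrow $x\in P$ has weight more than $w-\zeta>Q^{-1/4}$. So $z(F(x))\ne0$, and $\beta(x)\ge1/2-\zeta$. Words that are not narrow have $D>2/3$. Hence
$$D(x)\ge0.6-2\zeta\quad\text{for all nonzero }x\in P.\tag{3}$$

Call a nonzero $x\in P$ *light* if $D(x)\le0.6+\tau$. A light word is narrow, and it has $\mathrm{wt}(x)\le w+2\tau$ and $\beta(x)\le1/2+2\tau$. Let $\Gamma$ join two words of $P$ whose sum is light.

For $b\in\mathcal B$, let $U_b=\{t^z*b:z\in\mathbb F_2^j\}$. For $z\ne0$, the word $t^z$ has at most $3g$ zeros. So each $U_b$ is a subgroup of size $s$, and distinct $U_b$ share only 0. Call their cosets in $P$ *lines*, and let $\Gamma^-$ join distinct words on a common line. The elements of $U_b$ have $D\le0.6+\zeta$, so $\Gamma^-\subseteq\Gamma$.

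**Lemma 14.** The ends of an edge of $\Gamma$ have at most $s$ common neighbors.

*Proof:* By translation, let the edge be $\{0,x\}$. By Lemma 13(2), every common neighbor $y$ has $|S(x)\triangle S(y)|\le2a$. It suffices to show that $y$ is determined by $z(F(y))$.

Suppose that two common neighbors $y,y'$ give the same $z$. Each of $F(y),F(y')$ has at most $(2\tau+\zeta)s$ elements outside $\Pi_z$. So $\beta(y+y')\le1/2+6\tau$, and $y+y'$ is narrow. By Lemma 12, $y$ and $y'$ agree outside $S(y)\triangle S(y')$ and the two exceptional sets. Hence $\mathrm{wt}(y+y')\le4a/L+2Q^{-1/4}<w-\zeta$, and Lemma 13(1) gives $y=y'$. □

**Proposition 15.** There is a constant $\Lambda_0\ge1$ such that, for every large $n$, there is a $(\gamma/4)$-gadget with $N\le n^{1/100}$ vertices, order $s=\Theta(\log n)$ and capacity $\Omega(N/s)$, with the following property. For some $d_0\le N^2$ and $\sigma>0$ there is a map $\Phi:P\to\{0,1\}^{d_0}$ such that $\kappa(x,y)=\langle\Phi(x),\Phi(y)\rangle/\sigma$ satisfies:

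- $\kappa(x,x)=\Lambda_0$ for all $x$;
- $\kappa\le1+\eta$ on all pairs of distinct vertices;
- $\kappa\ge1-\eta$ on edges of $\Gamma^-$;
- $\kappa\le\eta$ on pairs of distinct vertices that are not adjacent in $\Gamma$.

*Proof:* Take the largest admissible $L$ with $Q^L\le n^{1/100}$. Then $L$ and $s$ are $\Theta(\log n)$, and $2^{\zeta L}\le N\le Q^L$. By Fact 4 and Lemma 14, a set of density at least $1-\theta$ has at most $s/(1-2\theta)\le(1+\gamma)s$ vertices. This is (G2).

For (G1), put each vertex in a set $X$ independently with probability $p$. The lines through a vertex are otherwise disjoint. So for $x\in X$, the number of lines through $x$ contained in $X$ is binomial with mean $M=|\mathcal B|p^{s-1}$. As $s\le L/Q$, we have $M\ge2^{\zeta L/2}$. All these numbers lie in $[M/2,2M]$, except with probability $Ne^{-\Omega(M)}$. Conditioning on $|X|=pN$ multiplies this probability by $O(N)$.

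Thus, with probability $1-o(1)$, $X$ contains at least $M|X|/(2s)$ lines. As long as at most $\eta|X|/4$ vertices have been used, the average line in $X$ has at most $\eta s$ used vertices. We can then take the unused vertices of some line as a new set. This yields $\eta pN/(4s)$ disjoint $\Gamma^-$-cliques, each of size between $(1-\eta)s$ and $s$.

To define $\Phi$, consider two kinds of $\mathbb F_2$-linear hash functions on $P$. For $u\in\mathbb F_2^j$, the first kind lists the bits $\mathrm{Tr}(\lambda x_\alpha)$ over all $(\alpha,\lambda)$ with $A_\alpha(\lambda)=u$. It vanishes exactly when $u\notin F(x)$. The second kind is a coordinate $x_\alpha$. Take $L$ copies of each function of the first kind and $s$ copies of each function of the second. Words $x,y$ agree on a $1-D(x+y)/2$ fraction of these $2sL$ functions.

For each $\ell$-tuple of functions, encode the tuple of values at $x$ by a standard basis vector of $\mathbb R^N$. Let $\Phi(x)$ be the concatenation of these vectors. With $\sigma=(1.4sL)^\ell$,
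$$\kappa(x,y)=\Big(\frac{1-D(x+y)/2}{0.7}\Big)^\ell.$$
The four properties follow, with $\Lambda_0=0.7^{-\ell}$, from (3), the definitions of the two graphs, and the choice of $\ell$ and $\zeta$. □

## 5 A Lower Bound for $\ell_2^2$ Instances

**Theorem 16.** Under Hypothesis 1, there are $\epsilon_0,c>0$ such that no randomized algorithm approximates $\ell_2^2$ $k$-Clustering, or $\ell_2^2$ $k$-Median, within $1+\epsilon_0$ in time $2^{ck\log k}(nd)^{O(1)}$. This holds even for points in $\{0,1\}^d$.

*Proof:* Find a gadget and a map as in Proposition 15 by exhaustive search. They are described by $O(n^{3/100})$ bits, so this takes time $2^{o(n)}$. Run the reduction. The capacity is $\Omega(N/s)$, so $R=O(1)$.

Give each block its own $d_0$ coordinates. If an unmarked element has a set at vertex $x$ of a block, its vector is $\Phi(x)$ on those coordinates. On all other block coordinates it is zero, and marked elements are zero on all blocks. Fix a constant integer multiple $\Lambda$ of $\Lambda_0$ with $\Lambda\ge\max(7R\Lambda_0,10/\rho)$. Add private coordinates so that every vector has exactly $\sigma\Lambda$ ones. The dimension is polynomial in $n$.

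Let $a(C)$ be the average of the inner products over $C\times C$, divided by $\sigma$. Then $\delta(C)=2\sigma|C|^2(\Lambda-a(C))$. In units of $\sigma$, the two objectives are
$$\sum_C|C|^2(\Lambda-a(C))\qquad\text{and}\qquad\sum_C|C|(\Lambda-a(C)).$$

In the YES case, the clusters of Proposition 6 have equal sizes, and the average of $a(C)$ is at least $(1-\eta)(1-4\eta)\ge1-\rho/4$. The two objectives are at most $n^2/k$ and $n$ times $\Lambda-1+\rho/4$, respectively.

Consider the NO case. By Lemma 5, at most one block contributes to the inner product of two non-siblings. Siblings form at most a $7r/|C|$ fraction of $C\times C$. Therefore
$$a(C)\le\eta+\mathrm{dens}_G(C)+7r\Lambda/|C|.$$
Since $k=o(n)$, Proposition 6 gives $\sum_C|C|a(C)\le(1-0.9\rho)n$. So the $k$-Median objective is at least $n(\Lambda-1+0.9\rho)$.

As $0\le a(C)\le\Lambda$, we also have $a(C)^2\le2a(C)+7r\Lambda^2/|C|$, and hence $\sum_C|C|a(C)^2\le3n$. Use Cauchy–Schwarz and the inequality $\sqrt{1-y}\ge1-y/2-y^2/2$ on $[0,1]$. The $k$-Clustering objective is at least
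$$\frac1k\Big(\sum_C|C|\sqrt{\Lambda-a(C)}\Big)^2\ge\frac{\Lambda n^2}k\Big(1-\frac{1-0.9\rho}{2\Lambda}-\frac3{2\Lambda^2}\Big)^2\ge\frac{n^2}k(\Lambda-1+0.6\rho).$$

Both objectives thus have a constant multiplicative gap. Now $k=\Theta(n/\log n)$, so $k\log k=\Theta(\nu)$, and we conclude as in Theorem 10. □

## 6 Matching Approximation Schemes

Fix a small $\epsilon>0$ and put $K=k\log n$. Constants in running times and success probabilities may depend on $\epsilon$. Constants in error terms do not. We may assume that the optimum cost $c^*$ is positive, and that the optimal clusters $C_i^*$ are nonempty.

By exhaustive search, we know a number $U\in[c^*,2c^*]$ and integers $n_i$ with $|C_i^*|\le n_i\le(1+\epsilon)|C_i^*|$. This multiplies the running time by $K^{O(k)}$ and a polynomial. Let $w_i=n_i$ for $k$-Clustering and $w_i=1$ for $k$-Median. Put $r_i=\epsilon^2U/(kn_iw_i)$.

**Lemma 17.** For each $i$, we can compute in polynomial time disjoint sets $Z_i,O_i\subseteq V$ with $|Z_i|=O(K)$ and $|O_i|\le3kn_i/\epsilon^2$, such that every point outside $O_i$ is within distance $r_i$ of $Z_i$.

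*Proof:* Each $C_l^*$ contains a point $c_l$ with $\delta(c_l,C_l^*)\le\delta(C_l^*)/|C_l^*|$. Over the clusters of size at least $n_i$, these quantities sum to at most $2U/w_i$. So at most $2kn_i/\epsilon^2$ of their points are farther than $r_i$ from their $c_l$. The other clusters contain at most $kn_i$ points. Thus $k$ balls of radius $r_i$ cover all but $3kn_i/\epsilon^2$ points. The greedy covering algorithm covers as many points with $O(k\log n)$ balls. □

Let $\pi_i$ fix $O_i$ and send every other point to a nearest point of $Z_i$. Let $X_i$ consist of $O_i$ and $n_i$ copies of $Z_i$. The multiset $\tilde C_i=\pi_i(C_i^*)$ is an $\Omega(1/K)$ fraction of $X_i$. So $t$ uniform draws from $X_i$ all fall in a fixed copy of $\tilde C_i$ with probability $K^{-O(t)}$. Given this event, they are independent uniform samples of $\tilde C_i$.

**The $\ell_2^2$ algorithm.**

1. For each $i$, draw $1/\epsilon^2$ points from $X_i$, and let $c_i$ be their center of mass.
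2. Compute a minimum cost assignment in which cluster $i$ has capacity $n_i$ and charges $w_i\delta(x,c_i)$ for a point $x$.

**The metric algorithm.**

1. For each $i$, draw $c_i,u_1,\dots,u_t$ from $X_i$, where $t=O(\epsilon^{-2}\log(K/\epsilon))$. Let $b_i=\delta(c_i,\tilde C_i)/|C_i^*|$. Guess $\hat b_i\in[b_i,b_i+r_i]$ among the first $O(k/\epsilon^2)$ multiples of $r_i$.
2. Put $e_i(y)=\frac1t\sum_l(\delta(y,u_l)-\delta(c_i,u_l))$ and $f_i(y)=n_i(\hat b_i+e_i(y)+\epsilon\delta(y,c_i))$.
3. Minimize $\sum_{y,i}(x_{yi}f_i(\pi_iy)+\xi_{yi})$ over $x,\xi\ge0$, subject to
$$\sum_ix_{yi}=1,\qquad\sum_yx_{yi}\le n_i,\qquad\sum_{y'}x_{y'i}\,\delta(\pi_iy,\pi_iy')\le f_i(\pi_iy)+\xi_{yi}.$$
4. Round $x$ by the method of conditional expectations, treating the points as independent.

Each algorithm is repeated, and the best partition found is returned.

**Theorem 18.** For every fixed $\epsilon>0$, a $(1+\epsilon)$-approximation can be found with probability at least $2/3$ in time $2^{O(k\log^2k)}n^{O(1)}$ for metric $k$-Clustering, and in time $2^{O(k\log k)}(nd)^{O(1)}$ for the two $\ell_2^2$ problems.

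*Proof:* Condition on all draws for cluster $i$ falling in $\tilde C_i$, for every $i$.

*The $\ell_2^2$ case.* Let $v_i$ be the mean squared distance of $C_i^*$ from its center of mass. Passing to $\tilde C_i$ moves the center of mass by at most $\sqrt{r_i}$, and changes $\sqrt{v_i}$ by at most $\sqrt{r_i}$. The mean of $1/\epsilon^2$ samples has $\epsilon^2$ times the variance of one sample. So, with probability at least $1/2$, $c_i$ is at squared distance $O(\epsilon^2v_i+r_i)$ from the center of mass of $C_i^*$. If this holds for all $i$, then $\sum_iw_i\delta(c_i,C_i^*)\le(1+O(\epsilon))c^*$. The assignment costs no more than this, and its cost bounds the cost of the resulting partition. One run succeeds with probability $K^{-O(k)}$.

*The metric case.* Write $m_i=|C_i^*|$. With probability at least $3/4$, we have $m_i^2b_i\le4\delta(\tilde C_i)$, which also justifies the range of $\hat b_i$. Given $c_i$, the mean of $e_i(y)$ is $\bar e_i(y)=\delta(y,\tilde C_i)/m_i-b_i$. Put
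$$\mathrm{err}_i(y)=\max\{0,\ |e_i(y)-\bar e_i(y)|-\epsilon\delta(y,c_i)\}.$$
Each term of $e_i(y)$ has absolute value at most $\delta(y,c_i)$. By Hoeffding's inequality, $\mathrm{err}_i(y)>0$ with probability at most $2e^{-\epsilon^2t/2}$.

The $l$th term also lies between $\delta(y,c_i)-2\delta(c_i,u_l)$ and $\delta(y,c_i)$. With probability at least $0.9$, the average of the $\delta(c_i,u_l)$ is at most $10b_i$, and then $\mathrm{err}_i\le20b_i$ everywhere. By the choice of $t$, all of the following hold together with probability at least $1/2$:
$$m_i^2b_i\le4\delta(\tilde C_i),\qquad\mathrm{err}_i=0\text{ on }Z_i,\qquad\sum_{y\in O_i}\mathrm{err}_i(y)\le\epsilon m_ib_i.$$

If they hold for all $i$, then the optimal partition, with $\xi_{yi}=n_i\,\mathrm{err}_i(\pi_iy)$, is feasible for the linear program. Cluster $i$ contributes at most
$$\frac{n_i}{m_i}\delta(\tilde C_i)+n_im_i(r_i+4\epsilon b_i)\le(1+O(\epsilon))\delta(C_i^*)+O(n_i^2r_i).$$
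Conversely, independent rounding of any feasible solution gives
$$E\sum_i\delta(C_i)=\sum_{i,y,y'}x_{yi}x_{y'i}\,\delta(y,y'),$$
which exceeds the value of that solution by at most $2\sum_in_i^2r_i$. Since $\sum_in_i^2r_i=\epsilon^2U$, the result costs at most $(1+O(\epsilon))c^*$. One run succeeds with probability $K^{-O(k\log K)}$.

The numbers of runs needed are $2^{O(k\log K)}$ and $2^{O(k\log^2K)}$. If $k\ge\sqrt{\log n}$, then $\log K\le3\log k$. Otherwise both numbers are $n^{o(1)}$. Rescaling $\epsilon$ completes the proof. □

**Corollary 19.** Assume Hypothesis 1, and consider instances with at most $k(n)$ clusters. Metric $k$-Clustering has a randomized PTAS if $k(n)=O(\log n/(\log\log n)^2)$, and has none if $k(n)=\omega(\log n/(\log\log n)^2)$. The same holds for both $\ell_2^2$ problems with $\log n/\log\log n$ as the threshold.

*Proof:* The schemes come from Theorem 18. For the converse, replace each point of a hard instance by the same number of copies. This only rescales the optimum, and any partition of the copies gives a partition of the original points whose cost is no larger after rescaling. For $k$-Clustering, give each point the cluster of a random copy and derandomize. For $k$-Median, assign each point to its nearest center.

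In the metric case, pad to $n'\approx2^{c'k\log^2k}$ points, for an arbitrarily small constant $c'>0$. Then $\log n'/(\log\log n')^2\sim c'k$, so $k\le k(n')$ for large $k$. A running time polynomial in $n'$ would contradict Theorem 10. In the $\ell_2^2$ case, pad to $2^{c'k\log k}$ points and use Theorem 16. □
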